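# Limits of fixed and random effect selections by normal confidence distributions in logistic mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. select fixed and random effects by penalizing a normal confidence distribution in place of the marginal likelihood. We determine how strong the effects can be before every selector of this kind fails. Consider a logistic mixed model with $n$ clusters of fixed size $m\ge2$ and $q$ true random effects, and multiply all coefficients by $t$. Suppose that the true random-slope covariates and the fixed linear predictors of a cluster have a bounded, light-tailed joint density. We show that the Fisher information for $\log t$ is at most of order $t^{-2}$, $t^{-3}\log t$, $t^{-4}\log^3t$ and $t^{-4}$ for $q=1$, $2$, $3$ and $q\ge4$, respectively. These orders are exact if the covariate density is also locally bounded below and $m\ge\min(q+1,4)$. Consequently, once $t$ exceeds $n^{1/\min(q+1,4)}$ by a logarithmic factor, every normal confidence distribution either fails to cover the true parameter or leads the Bayesian information criterion to delete all penalized effects. For densities locally bounded below, this exponent is optimal. For the same densities, a penalized likelihood estimator that is given a bound on the normalized coefficients selects consistently at every $t\ge2$.

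**Keywords:** Confidence distribution, Fisher information, Hauck–Donner effect, logistic mixed model, minimax lower bound, variable selection

## 1 Introduction

Logistic mixed models are a standard tool for repeated binary outcomes in medical studies, and their fitted effects can be large. In the breast cancer study analysed by Lu et al. [1], data from 89 patients give fixed effects above 4 and Cholesky entries of about 6 on the logit scale. Such fits raise the question of whether variable selection remains reliable when effects are strong relative to the number of clusters.

Most regularized methods for joint selection penalize a marginal likelihood or a quasi-likelihood [2–4]. Lu et al. [1] instead penalize the quadratic form of a normal confidence distribution (CD), as in the least squares approximation of Wang and Leng [5]. They tune the penalty by the Bayesian information criterion (BIC). Their method needs only one unpenalized fit, and their theory concerns a fixed parameter value.

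Quadratic approximations can be poor for large effects. Wald statistics may decrease as a logistic coefficient grows [6,7], and bounded confidence sets are unreliable near a loss of identification [8,9]. Without random effects, the strong-signal regime has been quantified in detail [10–12]. In particular, Chen and Mazumdar [13] prove a lower bound of order $(t/n)^{1/2}$ on the relative error in estimating a coefficient norm $t$ under a Gaussian design. For mixed models, Sterzinger and Kosmidis [14] document flat likelihoods and infinite estimates, and remove the latter by a soft penalty. Other work treats variances near zero [15,16]. We know of no earlier rates for the strong-signal regime with random effects.

In this paper, we obtain such rates for clusters of fixed size with continuously varying covariates. The limit on the effect size, which is of order $n$ in ordinary logistic regression, falls to $n^{1/2}$ with a random intercept. It falls to $n^{1/3}$ with one random slope and to $n^{1/4}$ with two or more, all up to logarithms. Beyond the limit, no choice of estimator and covariance matrix gives a normal CD that both covers the truth and selects correctly by BIC. For covariate densities that are locally bounded below, we show that these exponents are attained and that selection from the likelihood has no such limit. The main work is to determine the Fisher information for the scale, which depends on the geometry of thin random polyhedra.

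Section 2 gives the model and conditions. Section 3 states the information bounds, their consequences for selection, and a matching construction. Section 4 treats two longitudinal designs, and Section 5 is a discussion. All proofs are in the appendices.

## 2 Logistic mixed models

We observe $n$ independent, identically distributed clusters $(X_i,y_i)$, each with $m\ge2$ binary responses. Let $x_{ij}=(1,x_{ij1},\dots,x_{ijp})^T$, and let $z_{ij}$ consist of its first $p_r+1$ entries. The numbers $m$, $p$ and $p_r$ are fixed. Let $b_i\sim N(0,I)$ be independent of $X_i$. Given $(X_i,b_i)$, the responses are independent with

$$\Pr(y_{ij}=1\mid X_i,b_i)=\Lambda(x_{ij}^T\beta+z_{ij}^T\Gamma b_i),\qquad \Lambda(u)=(1+e^{-u})^{-1}.$$

Here $\Gamma$ is lower triangular with nonnegative diagonal, and $\theta=(\beta,\gamma)$ collects the entries of $\beta$ and $\Gamma$. The *penalized effects* are $\beta_1,\dots,\beta_p$ and the rows $\gamma_2,\dots,\gamma_{p_r+1}$ of $\Gamma$. Write $\mathrm{df}(\theta)$ for the number of nonzero penalized effects.

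Fix a direction $\theta_0=(\beta_0,\gamma_0)$ with $\Gamma_{0,11}=1$. As in [1], the true random effects are listed first: the first $q\ge1$ diagonal entries of $\Gamma_0$ are positive and the later rows vanish. Let $D_0$ be the leading $q\times q$ block of $\Gamma_0\Gamma_0^T$. We study the laws $P_t$ with parameter

$$\theta=t\theta_0,\qquad t\ge2 .$$

Thus $t$ is the standard deviation of the random intercept, and the set of true effects does not depend on $t$.

For a generic cluster, let $v_j=(x_{j1},\dots,x_{j,q-1})^T$ be the covariates with true random slopes, and let $\xi_j=x_j^T\beta_0$. We use two conditions.

**(C1)** The vector $(v_j,\xi_j)_{j\le m}$ has a density bounded by $C\exp\{-c\sum_j(|v_j|+|\xi_j|)\}$.

**(C2)** The $mp$ covariates of a cluster have finite means and a density bounded away from zero on every compact set. Some covariate has a nonzero fixed effect and no true random slope.

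Condition (C1) requires $(v_j,\xi_j)$ to vary within clusters, but it allows other covariates to be discrete. Both conditions hold for nondegenerate Gaussian covariates when some covariate has a fixed effect only.

Throughout, $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ may depend on $\theta_0$, the design and the bound $M$ of Section 3.3, but never on $n$ or $t$.

## 3 Limits of the regularized estimations

### 3.1 Information about the scale

Let $f_t(y\mid X)$ be the marginal likelihood of one cluster. Its information for $\log t$ is $J(t)=E_t\{(t\,\partial_t\log f_t)^2\}$. Put $\nu=\min(q+1,4)$ and

$$\psi_q(t)=\begin{cases}t^{-2},&q=1,\\ t^{-3}\log t,&q=2,\\ t^{-4}\log^3t,&q=3,\\ t^{-4},&q\ge4.\end{cases}$$

**Theorem 1.** *For all $t\ge2$:*

1. *(Upper bound) Under (C1), $J(t)\le C\psi_q(t)$.*
2. *(Lower bound) Under (C2), $J(t)\ge ct^{-\nu}$.*
3. *(Logarithmic factors) Under (C2), if $m\ge\nu$, then $J(t)\ge c\psi_q(t)$.*

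The exponents have an informal explanation. At $t=\infty$, a response pattern confines the normalized random effects to a polyhedron. Finite $t$ blurs its faces by $1/t$. Because the logistic law is symmetric, the probability of a typical polyhedron changes by order $t^{-2}$, which gives information $t^{-4}$. Polyhedra of width $1/t$ are much more informative, but they arise with probability about $t^{-(q+1)}$. The two contributions meet at $q=3$.

### 3.2 Statistical properties of confidence distribution selectors

By a *normal CD* we mean any pair of statistics $(\hat\theta,\hat V)$ with $\hat V$ positive definite. Its quadratic form is

$$W(\theta)=(\hat\theta-\theta)^T\hat V^{-1}(\hat\theta-\theta),$$

with $W=\infty$ if the pair is undefined. Lu et al. use the maximum likelihood estimator and the inverse observed information. Bias-reduced estimators and sandwich or bootstrap covariances are also allowed here.

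Let $T_n\ge2$. We call the CD *valid at scale $T_n$* if $W(t_n\theta_0)=O_p(1)$ under $P_{t_n}$ for every sequence $t_n\in[T_n,2T_n]$. This is weaker than asymptotically correct coverage of its ellipsoids.

The joint estimator of [1], with exponent one in the adaptive weights, minimizes

$$Q(\theta)=W(\theta)+n\lambda\Big(\sum_{l=1}^p\frac{|\beta_l|}{|\hat\beta_l|}+\sum_{k=2}^{p_r+1}\frac{|\gamma_k|}{|\hat\gamma_k|}\Big).\tag{1}$$

The selector CD-J chooses $\lambda\in[0,\infty)$ to minimize $W+\mathrm{df}\cdot\log n$. The selector CD-S does the same for $\beta$ and $\gamma$ separately, using the marginal forms $W_\beta=\min_\gamma W$ and $W_\gamma=\min_\beta W$. Each path ends at the *empty fit*, which minimizes the quadratic form with all penalized effects set to zero.

**Theorem 2.** *Assume (C1), and let $N_n=n\psi_q(T_n)$.*

1. *(Estimation) For every estimator $\tilde\theta$ and every coordinate with $\theta_{0k}\ne0$,*
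$$\sup_{T_n\le t\le2T_n}P_t\Big\{\Big|\frac{\tilde\theta_k}{t\theta_{0k}}-1\Big|\ge\frac{c}{\sqrt{1+N_n}}\Big\}\ge\frac13 .$$
2. *(Selection) Every normal CD valid at scale $T_n$ has $W(0)=O_p(1+N_n)$ under $P_{T_n}$. If also $N_n=o(\log n)$, then CD-J and CD-S delete every penalized effect with probability tending to one.*
3. *(Other tuning) For a valid CD, suppose that $n\lambda/(1+N_n)\to\infty$ in probability. Then under $P_{T_n}$, the minimizer of (1) shrinks every penalized effect to an $o_p(1)$ fraction of its initial estimate.*

Part 2 holds for any family of candidate fits that contains the empty fit, so changing the penalty does not help. Part 3 covers all tuning sequences allowed in [1] for these weights when $N_n=O(1)$, since that paper requires $n\lambda\to\infty$.

### 3.3 An alternative estimation

To show that the exponent $\nu$ is the right one, we return to the likelihood. Write $\theta=\vartheta/\sigma$, where the normalized parameter $\vartheta$ has $\Gamma_{11}=1$. Let $\Omega$ be the set of $\omega=(\vartheta,\sigma)$ with $\sigma\in[0,1]$ and all entries of $\vartheta$ in $[-M,M]$. Let $\Omega_n$ consist of its points with $\sigma>0$ whose coordinates are multiples of $n^{-3}$. With $\ell_n$ the marginal log likelihood, define

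$$(\check\vartheta,\check\sigma)\in\arg\min_{\omega\in\Omega_n}\{-\ell_n(\omega)+\mathrm{df}(\vartheta)\log^2n\},\qquad\check\theta=\check\vartheta/\check\sigma .$$

**Theorem 3.** *Assume (C2), and let $M$ bound the absolute values of the entries of $\theta_0$. Parts 1 and 2 hold with $P_t$-probability tending to one, uniformly over $t\ge2$.*

1. *(Selection consistency) The estimator $\check\theta$ has exactly the true penalized effects.*
2. *(Estimation rates)*
$$|\check\vartheta-\theta_0|+|\check\sigma^2-t^{-2}|\le C\sqrt{\frac{\log n}{n}},\qquad \min\{1,|t\check\sigma-1|\}\le C\sqrt{\frac{t^\nu\log n}{n}} .$$
3. *(Attainment) Suppose $T_n^\nu\log^2n=o(n)$. Choose $k_n$ with $k_n/\log n\to\infty$ and $k_n\le n/(T_n^\nu\log n)$. Then the normal CD $(\check\theta,\ k_n^{-1}\check\sigma^{-2}I)$ is valid at scale $T_n$. With this CD, both CD-J and CD-S are selection consistent, uniformly over $t\in[T_n,2T_n]$.*

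The choice $k_n=\log^2n$ uses neither $q$ nor $T_n$, and it works whenever $T_n^\nu\le n/\log^3n$. Table 1 combines Theorems 2 and 3.

**Table 1.** Limits on the effect size under (C1) and (C2). Here $a_n\ll b_n$ means $a_n/b_n\to0$.

| $q$ | Some valid normal CD selects consistently | Every valid normal CD deletes all penalized effects |
|---|---|---|
| 1 | $T_n\ll(n/\log^2n)^{1/2}$ | $T_n\gg(n/\log n)^{1/2}$ |
| 2 | $T_n\ll(n/\log^2n)^{1/3}$ | $T_n\gg n^{1/3}$ |
| 3 | $T_n\ll(n/\log^2n)^{1/4}$ | $T_n\gg(n\log^2n)^{1/4}$ |
| $\ge4$ | $T_n\ll(n/\log^2n)^{1/4}$ | $T_n\gg(n/\log n)^{1/4}$ |

## 4 Applications: Two longitudinal designs

*Design Example 1.* The logistic simulations in [1] place true random slopes on a normal and an exponential covariate. A further normal covariate has a fixed effect only. When the underlying covariates are drawn independently, (C1) holds with $q=3$. If the coefficients of that design are multiplied by $T_n\gg n^{1/4}\log^{1/2}n$, every valid normal CD therefore selects the model with intercepts only.

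*Design Example 2.* Suppose that every patient is seen at the same two times, with a random intercept and a random time slope. This design falls outside (C1), and failure comes much earlier. The random effects can absorb the variance $\pi^2/3$ of the logistic error, in the spirit of the attenuation approximation of Zeger et al. [17].

More generally, suppose that the $m\times q$ matrix $Z_0$ with rows $(1,v_j^T)$ is nonrandom and has rank $m$. Choose $R$ with $Z_0R=I_m$. For large $t$, let $\theta(t)$ have fixed effects $t\beta_0$, and let its $q$ true random effects have covariance $t^2D_0-(\pi^2/3)RR^T$. Then $\theta(t)/t\to\theta_0$.

**Theorem 4.** *For such a design, suppose that the $\xi_j$ are bounded.*

1. *(Information) For large $t$, the information for $\log t$ along $\theta(t)$ is at most $Ct^{-8}$.*
2. *(Selection) Let $T_n\gg(n/\log n)^{1/8}$. If a normal CD is valid at scale $T_n$, with $\theta(t)$ in place of $t\theta_0$, then under $\theta(T_n)$ the selector CD-S deletes every penalized fixed effect with probability tending to one.*

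## 5 Discussion

When effects are strong, the data determine the ratios of the coefficients much better than their common scale. A valid ellipsoid must then be long in the direction of $\theta$. Since it is symmetric about its centre, it also reaches towards the origin, which the likelihood firmly excludes. No other covariance estimator can avoid this, including the sandwich estimator that Lu et al. suggest for improving coverage. Theorem 3 suggests building the CD in the coordinates $(\vartheta,\sigma^2)$, which can be estimated at nearly the root-$n$ rate for every $t\ge2$.

These results limit how far the theory of [1] can be made uniform in the parameter. They do not contradict statements about a fixed parameter. Theorem 2 shows that either coverage or selection fails, and we have not determined which occurs for the maximum likelihood estimator with observed information. The estimator of Section 3.3 establishes attainability and is not offered as a fast algorithm. The logarithmic gaps in Table 1, the sharpness of the exponent 8, and growing cluster sizes remain open.

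## Appendix A: Proof of Theorem 1

Write $\sigma=1/t$, and let $u^+$ and $u^-$ denote positive and negative parts. Let $b\sim N_q(0,D_0)$ be the true random effects divided by $t$, and put $\eta_j=\xi_j+(1,v_j^T)b$. Then $y_j=1\{\eta_j+\sigma\varepsilon_j>0\}$, with independent standard logistic $\varepsilon_j$.

We use the Hellinger distance between cluster laws, defined by $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Minkowski's inequality gives

$$h(P_t,P_{t'})\le\frac12\int_t^{t'}\sqrt{J(r)}\,\frac{dr}{r},\qquad t\le t'.\tag{2}$$

**Lemma 1.** *Let $p_0:\mathbb R^q\to(0,1]$ be log-concave and integrable, and let $u$ be a nonconstant affine function. Suppose that $p_0(b^*)\ge e^{-K}$ and $u^*=u(b^*)>0$ for some $b^*$ and $K\ge1$. Then*

$$\int e^{-u^+/2}\Lambda(u)\,p_0\le\frac{CK}{u^*}\int\Lambda(u)\,p_0 ,$$

*where $C$ depends only on $q$.*

*Proof.* Let $g(x)$ be the integral of $p_0$ over the hyperplane $\{u=x\}$. For $x\le x'\le u^*/2$, put $\lambda=(x'-x)/(u^*-x)$. The map $b\mapsto(1-\lambda)b+\lambda b^*$ sends $\{u=x\}$ onto $\{u=x'\}$. Log-concavity and $p_0\le1$ give

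$$g(x')\ge(1-\lambda)^{q-1}e^{-K\lambda}g(x).$$

Since $\lambda\le-\log(1-\lambda)\le2(x'-x)/u^*$, we obtain $g(x)\le e^{\alpha(x'-x)}g(x')$ with $\alpha=2(K+q)/u^*$.

The claim is trivial if $\alpha>1/4$. Otherwise, for $x\le u^*/4$, average over $x'\in[x^+,x^++1/\alpha]\subset[0,u^*/2]$ to get

$$g(x)\le\alpha e^{1+|x|/4}\int_0^\infty g .$$

As $e^{-x^+/2}\Lambda(x)\le e^{-|x|/2}$, splitting the integral at $u^*/4$ yields

$$\int e^{-x^+/2}\Lambda(x)g(x)\,dx\le(8e\alpha+e^{-u^*/8})\int_0^\infty g .$$

Finally, $e^{-u^*/8}\le8/u^*$ and $\int_0^\infty g\le2\int\Lambda g$. ∎

**(1)** The information is the integral of a nonnegative function of $(v_j,\xi_j)_{j\le m}$. By (C1), at the cost of a constant, we may take all $v_j$ and $\xi_j$ independent, with densities proportional to $e^{-c|\cdot|}$.

*Step 1: the score.* Put $s_j=2y_j-1$, $u_j=s_j\eta_j/\sigma$ and $\phi(b)=\exp(-b^TD_0^{-1}b/2)$. Up to a constant factor, $f_t=\int\phi\prod_j\Lambda(u_j)\,db$. Let $\Pi$ denote expectation over $b$ given $(X,y)$.

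The function $L(u)=\int_u^\infty x\Lambda'(x)\,dx$ is even and satisfies $0<L(u)\le(1+|u|)e^{-|u|}$. The random intercept $b_1$ shifts every $\eta_j$, and $u_j\Lambda'(u_j)=-\sigma s_j\partial_{b_1}L(u_j)$. Integration by parts gives

$$t\,\partial_t\log f_t=\sum_js_j\,\Pi\Big[\frac{L(u_j)}{\Lambda(u_j)}\Big\{\sum_{k\ne j}s_k\Lambda(-u_k)+\sigma\,\partial_{b_1}\log\phi\Big\}\Big].$$

Set $A_j=(1+|u_j|)e^{-u_j^+}$ and $F_j=e^{-u_j^+/2}$. Then $L(u_j)/\Lambda(u_j)\le2A_j$ and $\Lambda(-u_k)\le A_k$. By symmetry of the indices,

$$J\le C\,E\{\Pi(A_1A_2)^2\}+C\sigma^2E\{\Pi(A_1|b|)^2\}.$$

The Cauchy–Schwarz inequality under $\Pi$, followed by the tower property, gives

$$J\le C\,E\Big\{\frac{A_1^2A_2^2}{F_1F_2}\,\Pi(F_1F_2)\Big\}+C\sigma^2E\Big\{\frac{|b|^2A_1^2}{F_1}\,\Pi(F_1)\Big\}.\tag{3}$$

Factors outside $\Pi$ are evaluated at the true $b$.

*Step 2: posterior bounds.* Let $d=q-1$ and $g_j=v_j-v_2$. At the true $b$, define

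$$\delta=\max\{|g_1^Ta|:\ a\in\mathbb R^d,\ |a|\le1,\ |g_j^Ta|\le|\eta_j|\text{ for }j\ge3\},$$

with $\delta=0$ if $d=0$. Define $\delta'$ in the same way with indices 1 and 2 exchanged.

For a maximizer $a$, moving from $b$ to $b^*=b\pm(-v_2^Ta,\ a^T)^T$ changes $\eta_j$ by $\pm g_j^Ta$. With the appropriate sign, $u_1$ increases by $\delta/\sigma$ and $u_2$ is unchanged. For $j\ge3$, $u_j^-$ at most doubles. Put

$$K=1+|b|^2+|v_1|^2+|v_2|^2+|u_1|+\sum_{j\ge2}u_j^- .$$

The function $p_0=\phi\prod_{j\ge2}\Lambda(u_j)$ is log-concave. Since $\Lambda(u)\ge e^{-u^-}/2$, it satisfies $p_0(b^*)\ge e^{-CK}$. We claim that

$$\Pi(F_1)\le CK\min(1,\sigma/\delta).\tag{4}$$

If $\delta/\sigma>2|u_1|$, then $u_1(b^*)\ge\delta/(2\sigma)$, and (4) follows from Lemma 1 and $F_1\le1$. Otherwise $K\min(1,\sigma/\delta)\ge1/2$, and (4) is trivial.

The same argument applies to the log-concave function $F_2p_0$, with $K+|u_2|$ in place of $K$. It bounds the ratio $\Pi(F_1F_2)/\Pi(F_2)$. Multiplying by the version of (4) for $\Pi(F_2)$ gives

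$$\Pi(F_1F_2)\le C(K+|u_2|)^2\{\min(1,\sigma/\delta)^2+\min(1,\sigma/\delta')^2\}.\tag{5}$$

*Step 3: integration.* Given $(X,b)$, the signs $s_j$ are independent, with probabilities $\Lambda(u_j)\le e^{-u_j^-}$. Hence each $u_j^-$ has a bounded conditional second moment, and

$$\Lambda(u_j)A_j^2/F_j\le(1+|u_j|)^2e^{-|u_j|}.$$

Neither $\delta$ nor $\delta'$ depends on the signs, on $\xi_1$ or on $\xi_2$. Insert (4) and (5) into (3) and sum over the signs. Then integrate over $\xi_1,\xi_2$ in the first term and over $\xi_1$ in the second. Each of these integrations gives a factor $C\sigma$. Therefore

$$J\le C\sigma^2M_2+C\sigma^3M_1,\qquad M_k=E\{B\min(1,\sigma/\delta)^k\},\tag{6}$$

where $B=(1+|b|+|v_1|+|v_2|)^4$.

*Step 4: the lower tail of $\delta$.* We show that

$$E(B\,1\{\delta\le x\})\le Cx^d\log^d(e/x),\qquad0<x\le1.\tag{7}$$

This is trivial for $d=0$. Otherwise, put $r_j=|g_j|/|\eta_j|$ for $j\ge3$. Sort these as $r_{(1)}\ge r_{(2)}\ge\cdots$, with corresponding vectors $g_{(i)}$. For $i>m-2$, set $r_{(i)}=0$ and $g_{(i)}=0$.

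By Gram–Schmidt, there is an orthonormal basis $a_1,\dots,a_d$ with $a_i$ orthogonal to $g_{(1)},\dots,g_{(i-1)}$. Each vector $a_i/(1+r_{(i)})$ is feasible in the definition of $\delta$. Thus $\delta\le x$ confines $v_1$ to the box

$$|(v_1-v_2)^Ta_i|\le x(1+r_{(i)}),\qquad i\le d .$$

The basis and the $r_j$ do not depend on $v_1$. Also $(1+|v_1|)^4e^{-c|v_1|}\le C\prod_ie^{-c'|a_i^Tv_1|}$. The integral of this function over the box is therefore at most

$$C\prod_{i\le d}\min\{1,x(1+r_{(i)})\}\le C\sum_Ix^{d-|I|}\prod_{j\in I}\min\{1,x(1+r_j)\},$$

where $I$ ranges over subsets of $\{3,\dots,m\}$ of size $\min(d,m-2)$. Splitting at $|\eta_j|=x$ and $|\eta_j|=1$ shows that

$$\int\min\{1,x(1+r_j)\}\,e^{-c|\xi_j|}\,d\xi_j\le Cx(1+|g_j|)\log(e/x).$$

The remaining polynomial moments are finite, which proves (7).

Since $\min(1,\sigma/\delta)^k=\int_\sigma^\infty k\sigma^kx^{-k-1}1\{\delta\le x\}\,dx$, it follows that

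$$M_k\le C\sigma^k\Big\{1+\int_\sigma^1x^{d-k-1}\log^d(e/x)\,dx\Big\}.$$

For $d=0,1,2$ and $d\ge3$, the quantity $M_2$ is thus at most a constant times $1$, $\sigma\log t$, $\sigma^2\log^3t$ and $\sigma^2$, respectively. Moreover, $M_1\le C$ always, and $M_1\le C\sigma$ for $d\ge2$. Substitution into (6) proves part 1.

**(2)** Given $X$, the information is continuous in $t$. It is bounded by the complete-data information, which is at most $m\sup_uu^2\Lambda'(u)$. Hence $J$ is continuous. Lemma 3 in Appendix C, whose proof does not use Theorem 1, gives $h(P_t,P_{t'})\ge ct^{-\nu/2}|t/t'-1|$ for $t'>t$. Combine this with (2) and let $t'\downarrow t$.

**(3)** By part 2, we need only treat $q\in\{2,3\}$ and small $\sigma$. Then $m\ge q+1$. Let

$$p_\sigma=\Pr(y_1=\dots=y_q=1,\ y_{q+1}=0\mid X).$$

The Cauchy–Schwarz inequality gives $J\ge E\{(\sigma\partial_\sigma p_\sigma)^2/p_\sigma\}$.

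Restrict $v_1,\dots,v_q$ to small balls around the vertices of a fixed nondegenerate simplex in $\mathbb R^{q-1}$, and restrict $\xi_1,\dots,\xi_q$ to $[-1,1]$. Write

$$v_{q+1}=\sum_{j\le q}\lambda_jv_j,\qquad\sum_{j\le q}\lambda_j=1,\qquad\xi_{q+1}=\sum_{j\le q}\lambda_j\xi_j-\kappa .$$

For a small constant $c_0\le1$, restrict further to $\sigma\le\kappa\le c_0/4$ and $\kappa/c_0\le\lambda_j\le1/4$ for $j\ge2$. Then $\lambda_1\ge1/2$. By (C2), the variables $(v_j,\xi_j)_{j\le q},\lambda_2,\dots,\lambda_q,\kappa$ have a density bounded below on this region.

Given such a design, $(\eta_1,\dots,\eta_q)$ has a Gaussian density $\varphi$. Its derivatives up to order two are uniformly bounded, and it is uniformly bounded below on compact sets. Also $\eta_{q+1}=\sum_j\lambda_j\eta_j-\kappa$.

Put $S=\sum_{j\le q}\lambda_j\varepsilon_j-\varepsilon_{q+1}$. The event defining $p_\sigma$ says that the numbers $\lambda_j(\eta_j+\sigma\varepsilon_j)$, $j\le q$, are positive with sum at most $\kappa+\sigma S$. Hence $p_\sigma=G(\sigma)/\prod_j\lambda_j$, where

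$$G(\rho)=E\{(r^+)^q\Psi\},\qquad r=\kappa+\rho S,\qquad\Psi=\int_{a_j>0,\ \sum a_j<1}\varphi\big((ra_j/\lambda_j-\rho\varepsilon_j)_{j\le q}\big)\,da .$$

Let $0\le\rho\le\kappa$. Then $|r|\le\kappa(1+|S|)$. Since $1\le1/\lambda_j\le c_0/\kappa$, we also have $|\partial_\rho^k\Psi|\le C(c_0|\varepsilon|/\kappa)^k$ for $k\le2$. Thus $G\le C\kappa^q$, and $G'$ is absolutely continuous with

$$G''(\rho)=q(q-1)E(r^{q-2}1\{r>0\}S^2\Psi)+O(c_0\kappa^{q-2}).$$

The event $\{S\ge1,\ |\varepsilon|\le3\}$ shows that the first term is at least $c\kappa^{q-2}$. These constants do not depend on $c_0$, so $G''\ge c\kappa^{q-2}$ once $c_0$ is small. The function $G$ is even, by symmetry of $\varepsilon$, and hence $G'(\sigma)\ge c\sigma\kappa^{q-2}$. Therefore

$$\frac{(\sigma\partial_\sigma p_\sigma)^2}{p_\sigma}\ge\frac{c\,\sigma^4\kappa^{q-4}}{\lambda_2\cdots\lambda_q},\qquad J\ge c\sigma^4\int_\sigma^{c_0/4}\kappa^{q-4}\log^{q-1}\!\Big(\frac{c_0}{4\kappa}\Big)d\kappa .$$

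The last expression has order $\sigma^3\log t$ for $q=2$ and $\sigma^4\log^3t$ for $q=3$. ∎

## Appendix B: Proof of Theorem 2

We use Le Cam's two-point method; related arguments for confidence sets appear in [8,9]. Fix $a\in(0,1]$, and put $r_n=a(1+N_n)^{-1/2}$ and $t_n=(1+r_n)T_n$. By (2) and Theorem 1(1), the total variation distance between the two sample laws is at most

$$\sqrt n\,h(P_{T_n},P_{t_n})\le Cr_n\sqrt{N_n}\le Ca.\tag{8}$$

**(1)** Choose $a$ with $Ca\le1/3$. The events $\{|\tilde\theta_k/(t\theta_{0k})-1|<r_n/3\}$ for $t=T_n$ and $t=t_n$ are disjoint. By (8), their probabilities under their respective laws sum to at most $4/3$. One of them is therefore at most $2/3$.

**(2)** By validity, there is $L$ such that each of the events $\{W(T_n\theta_0)\le L^2\}$ and $\{W(t_n\theta_0)\le L^2\}$ eventually has probability at least $1-a$ under its own law. By (8), both hold with $P_{T_n}$-probability at least $1-(2+C)a$.

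On their intersection, use the norm $\|x\|=(x^T\hat V^{-1}x)^{1/2}$. The triangle inequality gives $r_n\|T_n\theta_0\|\le2L$, and so

$$W(0)^{1/2}=\|\hat\theta\|\le L+2L/r_n\le3La^{-1}\sqrt{1+N_n}.$$

Since $a$ is arbitrary, $W(0)=O_p(1+N_n)$.

The empty fit has BIC at most $W(0)$, whereas any fit with a nonzero penalized effect has BIC at least $\log n$. This proves the claim for CD-J. The claim for CD-S follows because $W_\beta(0)\le W(0)$ and $W_\gamma(0)\le W(0)$.

**(3)** At the minimizer, the penalty in (1) is at most $Q(0)=W(0)$. The sum of the ratios in (1) is therefore at most $W(0)/(n\lambda)=o_p(1)$. ∎

## Appendix C: Proof of Theorem 3

For $\omega'=(\vartheta',\sigma')\in\Omega$ with $\vartheta'=(\beta',\Gamma')$, let $P_{\omega'}$ be the cluster law generated by

$$y_j=1\{x_j^T\beta'+z_j^T\Gamma'\zeta+\sigma'\varepsilon_j>0\},\qquad\zeta\sim N(0,I).\tag{9}$$

This also defines the law at $\sigma'=0$. Write $\omega_\sigma=(\theta_0,\sigma)$, $D'=\Gamma'\Gamma'^T$ and $h=h(P_{\omega'},P_{\omega_\sigma})$.

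Let covariate $l$ have a true fixed effect and no true random slope. After a change of sign, we may assume $\beta_{0l}>0$. We use it as a special regressor in the sense of Lewbel [18]. Put $w_j=x_{jl}$, and let $x_j^\circ,z_j^\circ$ be $x_j,z_j$ with that covariate set to zero.

**Lemma 2.** *Assume (C2). If $h\to0$ along a sequence with $\omega'\in\Omega$ and $\sigma\in[0,1/2]$, then $\beta'\to\beta_0$ and $D'\to\Gamma_0\Gamma_0^T$.*

*Proof.* Since $\Gamma'_{11}=1$, the latent variables in (9) are almost surely nonzero. Hence $\omega'\mapsto P_{\omega'}$ is continuous in total variation. By compactness, it suffices to treat $h=0$.

Under $\omega_\sigma$, the probability that $y_1=1$ tends to 1 as $w_1\to\infty$ and to 0 as $w_1\to-\infty$. If covariate $l$ had a random slope under $\omega'$, both limits would lie in $(0,1)$. So it has none, and $\beta_l'>0$. Then $y_j=1\{w_j>U_j\}$, where

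$$U_j=-(x_j^{\circ T}\beta'+z_j^{\circ T}\Gamma'\zeta+\sigma'\varepsilon_j)/\beta_l' .$$

As a function of $w=(w_1,w_2)$, the probability $\Pr(y_1=y_2=1\mid X)$ equals the distribution function of $U=(U_1,U_2)$ almost everywhere. For almost every $(x_1^\circ,x_2^\circ)$, the cluster law therefore determines

$$EU_1=-\frac{x_1^{\circ T}\beta'}{\beta'_l},\quad \operatorname{cov}(U_1,U_2)=\frac{z_1^{\circ T}D'z_2^\circ}{\beta_l'^2},\quad \operatorname{var}U_1=\frac{z_1^{\circ T}D'z_1^\circ+\pi^2\sigma'^2/3}{\beta_l'^2}.\tag{10}$$

These are polynomials in the remaining covariates. The constant term of the covariance is $\beta_l'^{-2}$, because $D'_{11}=1$. Their coefficients thus determine $\beta'$, $D'$ and $\sigma'^2$. ∎

**Lemma 3.** *Assume (C2). Let $\vartheta'$ lie in a sufficiently small fixed neighbourhood of $\theta_0$, with $\Gamma'_{11}=1$ and the rows of $\Gamma'$ beyond the $q$th equal to zero. For $\sigma\in(0,1/2]$ and $\sigma'\in(0,1]$,*

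$$|\vartheta'-\theta_0|+|\sigma'^2-\sigma^2|\le Ch,\tag{11}$$

$$\min\{1,|\sigma'/\sigma-1|\}\le Ch\,\sigma^{-\nu/2}.\tag{12}$$

*Proof.* Let $\Delta$ be the left side of (11). In the stated region, the recovery of $(\vartheta',\sigma'^2)$ from the coefficients in (10) is Lipschitz, since the Cholesky factor is smooth near $D_0$. All norms on polynomials of degree at most two are equivalent. Hence

$$\Delta\le C\sum_g\int|E_{\omega'}g(U)-E_{\omega_\sigma}g(U)|\,dx^\circ,\tag{13}$$

where $g(w)$ ranges over $w_1$, $w_1^2$ and $w_1w_2$. The integral is over the unit ball of the free coordinates of $(x_1^\circ,x_2^\circ)$, and is omitted if there are none.

Take a smooth, compactly supported $\chi$ equal to one on the unit ball. For $R\ge1$, write $g=g_1+g_2$ with $g_1(w)=g(w)\chi(w/R)$. We have

$$Eg_1(U)=\int\partial_1\partial_2g_1(w)\Pr(y_1=y_2=1\mid X)\,dw .$$

By (C2), the contribution of $g_1$ to (13) is at most $C_R$ times the total variation distance, and hence at most $C_Rh$.

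The remainder satisfies $|\nabla g_2(w)|\le C|w|^2/R$ and $|\nabla^2g_2(w)|\le C|w|/R$. Thus $E_{\omega'}g_2(U)$ has first derivatives $O(1/R)$ in $\vartheta'$ and second derivative $O(1/R)$ in $\sigma'$. It is even in $\sigma'$, so its first derivative in $\sigma'$ is $O(\sigma'/R)$. The contribution of $g_2$ is therefore at most $C\Delta/R$. A large fixed $R$ proves (11).

Since $|\sigma'/\sigma-1|\le|\sigma'^2-\sigma^2|/\sigma^2$, inequality (12) holds with 4 in place of $\nu$. It remains to prove it with $q+1$.

For a small constant $c_0$, consider the pairs $(x_1,x_2)$ in a fixed large ball with

$$|v_1-v_2|\le c_0\sigma,\qquad|\xi_1-\xi_2|\le c_0\sigma .$$

By (C2), this set has probability at least $c(c_0\sigma)^q$. For such a pair and $0<\rho\le1$, define

$$F(\rho)=E\{\Lambda(\eta_1/\rho)\Lambda(-\eta_2/\rho)\},\qquad F_0(\rho)=E\Lambda'(\eta_1/\rho).$$

Thus $F(\rho)$ is the probability of $(y_1,y_2)=(1,0)$ under $(\theta_0,\rho)$, and $F_0$ is the same expression with $\eta_2$ replaced by $\eta_1$. Let $\varphi_1$ be the density of $\eta_1$. Since $-u\Lambda''(u)\ge0$,

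$$F_0'(\rho)=\int-u\Lambda''(u)\varphi_1(\rho u)\,du\in[c,C],\qquad F_0(0+)=0 .$$

The difference $\eta_2-\eta_1$ involves only the random slopes, and $E|\eta_2-\eta_1|\le Cc_0\sigma$. Given the slopes, the random intercept has a bounded density. Both $\Lambda(u)\Lambda(-u')$ and $u\Lambda'(u)\Lambda(-u')-u'\Lambda'(u')\Lambda(u)$ have $u'$-derivatives bounded by $Ce^{-|u'|/2}$. Integrating over the intercept first therefore gives

$$|F(\rho)-F_0(\rho)|+\rho|F'(\rho)-F_0'(\rho)|\le Cc_0\sigma .$$

For small $c_0$, we conclude that $F(\sigma)\le C\sigma$ and $|F(\sigma')-F(\sigma)|\ge c|\sigma'-\sigma|$. The latter uses the bound on derivatives when $\sigma'\ge\sigma/2$, and the bound on values otherwise.

Now replace $\theta_0$ by $\vartheta'$. The law of the $q$ random effects changes by $O(|\vartheta'-\theta_0|)$ in total variation. The shifts in $\xi_1,\xi_2$ change a response with probability of the same order. By (11), both are $O(h)$.

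The probabilities $\pi_0,\pi_1$ of $(y_1,y_2)=(1,0)$ under $\omega_\sigma,\omega'$ therefore satisfy

$$\pi_0\le C\sigma,\qquad|\pi_1-\pi_0|\ge a:=(c|\sigma'-\sigma|-Ch)^+ .$$

It follows that $(\sqrt{\pi_1}-\sqrt{\pi_0})^2\ge c\min(a,\sigma)^2/\sigma$. Integrating over the chosen pairs gives $h^2\ge c\sigma^{q+1}\min(a/\sigma,1)^2$. Hence

$$\min\{1,|\sigma'/\sigma-1|\}\le Ch(\sigma^{-(q+1)/2}+\sigma^{-1})\le Ch\,\sigma^{-(q+1)/2}.\qquad∎$$

**(1) and (2).** We use the standard likelihood argument for a finite family, as in Barron and Cover [19]. Round $\theta_0$ towards zero and $\sigma=1/t$ upwards to obtain $\bar\omega\in\Omega_n$. For large $n$, it has exactly the true effects.

Generate (9) under $\bar\omega$ and $\omega_\sigma$ from the same $(X,\zeta,\varepsilon)$. The latent variables differ by $O(n^{-3})$ in mean absolute value, and the true ones have bounded densities. By Markov's inequality at level $n^{-3/2}$, the responses of a cluster differ with probability $O(n^{-3/2})$. Thus $h^2(P_{\bar\omega},P_{\omega_\sigma})=O(n^{-3/2})$, and the two sample laws differ by $O(n^{-1/2})$ in total variation, uniformly in $t$. We may therefore compute probabilities under $\bar\omega$.

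Write $\bar h(\omega')=h(P_{\omega'},P_{\bar\omega})$. For each $\omega'\in\Omega_n$,

$$E\exp[\{\ell_n(\omega')-\ell_n(\bar\omega)\}/2]=\{1-\bar h^2(\omega')/2\}^n\le e^{-n\bar h^2(\omega')/2}.$$

The size of $\Omega_n$ is polynomial in $n$. By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$\ell_n(\omega')-\ell_n(\bar\omega)\le-n\bar h^2(\omega')+C\log n\qquad\text{for all }\omega'\in\Omega_n .$$

On this event, the minimizer $\check\omega=(\check\vartheta,\check\sigma)$ satisfies

$$n\bar h^2(\check\omega)+\{\mathrm{df}(\check\vartheta)-\mathrm{df}(\theta_0)\}\log^2n\le C\log n.\tag{14}$$

Hence $\bar h(\check\omega)\to0$, and $\mathrm{df}(\check\vartheta)\le\mathrm{df}(\theta_0)$ for large $n$. By Lemma 2, $\check\vartheta$ eventually contains every true effect. It therefore contains no others, which proves part 1.

Now (14) gives $h^2(P_{\check\omega},P_{\omega_\sigma})\le C\log n/n$. Lemma 2 and continuity of the Cholesky factor at $D_0$ place $\check\vartheta$ in the neighbourhood required by Lemma 3. Inequalities (11) and (12) then give part 2.

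**(3)** For $t\in[T_n,2T_n]$, part 2 gives, with probability tending to one,

$$W(t\theta_0)=k_n|\check\vartheta-t\check\sigma\theta_0|^2\le Ck_nT_n^\nu\log n/n\le C .$$

So the CD is valid. The fit at $\lambda=0$ is $\check\theta$, whose BIC is $\mathrm{df}(\theta_0)\log n$. A fit that omits a true effect has $W\ge ck_n\gg\log n$. A fit that keeps all true effects and adds another has larger $\mathrm{df}$. Neither can minimize BIC. Since $\hat V$ is diagonal, the same comparison applies separately to $\beta$ and $\gamma$. ∎

## Appendix D: Proof of Theorem 4

**(1)** Put $\tau_0=\pi^2/3$ and $V=Z_0D_0Z_0^T$, which is positive definite. Under $\theta(t)$, the responses record the signs of

$$\xi+N(0,\ V-\tau_0\sigma^2I_m)+\sigma\varepsilon .$$

Fix a response pattern, and let $G(s,a)$ be the probability of its orthant under $N(\xi+a,\ V-\tau_0sI_m)$. For small $s$, each derivative of $G$ is bounded uniformly in $\xi$ and $a$, and

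$$\partial_sG=-\frac{\tau_0}{2}\sum_j\partial_{a_j}^2G .$$

The probability of the pattern is $f(\sigma)=E\,G(\sigma^2,\sigma\varepsilon)$. This function is even and has a bounded fourth derivative near zero. Since $\operatorname{var}\varepsilon_j=\tau_0$,

$$f''(0)=2\partial_sG(0,0)+\tau_0\sum_j\partial_{a_j}^2G(0,0)=0 .$$

Hence $f'(\sigma)=O(\sigma^3)$. As $\xi$ is bounded, $f(\sigma)\ge c$ for small $\sigma$. The information $E\sum_y\{\sigma f'(\sigma)\}^2/f(\sigma)$ is therefore $O(\sigma^8)$.

**(2)** By part 1, inequality (8) holds with $N_n=nT_n^{-8}=o(\log n)$. Validity gives $W_\beta(t_n\beta_0)\le W(\theta(t_n))=O_p(1)$ for every sequence $t_n\in[T_n,2T_n]$. The fixed effects $t\beta_0$ lie on a ray through the origin, so the argument of Appendix B(2) applies to $W_\beta$. It gives $W_\beta(0)=o_p(\log n)$, and CD-S deletes every penalized fixed effect with probability tending to one. ∎
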